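\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\xs}{x^\star}
\newcommand{\Ts}{T^\star}
\newcommand{\ls}{\ell^\star}
\newcommand{\lh}{\widehat\ell}
\newcommand{\dhat}{\widehat d}
\newcommand{\xh}{\widehat x}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\core}{\Omega^\circ}
\newcommand{\sW}{\mathsf W}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

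\begin{document}
\title{Bayesian Phylogenetic Inference is Provably Efficient\\ from Short Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian inference is a standard way to learn latent tree models. In phylogenetics, samples from the posterior over trees and branch lengths are the usual measure of uncertainty. Whether such samples can be drawn in polynomial time has remained open even when the model is correctly specified: known results either prove slow mixing for mixtures of trees, or assume very short branches and enough data to determine the tree. In this paper, we give a polynomial-time sampler. Consider a reversible substitution model with positive rates, the uniform prior on trees with $n$ leaves, and independent branch lengths with a smooth positive density on an interval $[0,g]$. Given $k\ge\mathrm{polylog}(n)$ sites generated from this model, our sampler has expected total variation error at most $1/n$ and uses $\widetilde O(n^2k)$ operations, the cost of computing all pairwise distances. No lower bound on branch lengths is assumed, and the most probable topology has expected posterior mass only $e^{-\Omega(n/k)}$. The method also approximates the marginal likelihood, and it covers exponential branch lengths of rate $\lambda$ from $n^{O(1/\lambda)}$ sites. The analysis rests on a spatial mixing inequality for the joint posterior of the topology and the lengths.
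\end{abstract}

\noindent\textbf{Keywords:} latent tree models, Bayesian phylogenetics, posterior sampling, spatial mixing

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Latent tree models describe observed variables as the leaves of a Markov random field on an unknown tree. They form a basic class of graphical models with hidden variables \citep{choi2011}. They are also the foundation of statistical phylogenetics \citep{felsenstein1981}, where the leaves are species and the samples are the sites of a sequence alignment.

Sequences are rarely long enough to determine every branching. A common response is to place a prior on the topology and the branch lengths, and to report samples from the posterior \citep{rannala1996,huelsenbeck2001}. The frequencies of clades in these samples quantify uncertainty, and the normalizing constant of the posterior is used to compare models \citep{xie2011}.

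\subsection{Sampling trees from the posterior}

The posterior lives on a union of $(2n-5)!!$ orthants, one for each topology, and its density need not be log-concave even on a single orthant. In practice it is explored by Markov chains that rearrange the tree, and little is known about the time this takes. Maximizing the likelihood is NP-hard for worst-case data \citep{chor2006,roch2006}. \citet{mossel2005,mossel2006} proved that common chains mix exponentially slowly on data from a mixture of two trees, leaving open the case of data from a single tree. For that case, \citet{stefankovic2011} proved rapid mixing of the subtree-prune-and-regraft chain under two assumptions. The branches must be so short that a site rarely mutates more than once in the whole tree, and the sites must be so numerous that the data resemble their generating distribution.

These results leave out the regime in which one needs posterior samples at all. Under a continuous prior with positive density at zero, about $n/k$ branches see no mutation in $k$ sites. The posterior is then spread over exponentially many topologies, whose weights are coupled through $2n-3$ unknown lengths. This raises the question that we study:
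\begin{center}
\emph{When the data come from the model, can the posterior be sampled in polynomial time,\\ even though the data are far from determining the tree?}
\end{center}

\subsection{Our contribution}

We answer this question affirmatively for the uniform prior on topologies with independent branch lengths. The tree is drawn from the prior, and $k$ sites evolve on it under a reversible substitution model, such as the Jukes--Cantor or general time-reversible model. Our main results are the following.

\begin{itemize}
\item For branch lengths supported on $[0,g]$, where $g$ is any constant, we sample the joint posterior of the topology and the lengths to expected total variation error $\varepsilon$ whenever
\[
 k\ge(\log(n/\varepsilon))^{O(1+g)}.
\]
The sampler uses $\widetilde O(n^2k+nk/\varepsilon)$ operations. For exponential lengths of rate $\lambda$, it runs in polynomial time from $(n/\varepsilon)^{O(1/\lambda)}$ sites (Theorem~\ref{thm:sampling}).
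\item Under the same conditions, we approximate the marginal likelihood to relative error $\varepsilon$ in polynomial time (Theorem~\ref{thm:evidence}).
\end{itemize}

To our knowledge, these are the first polynomial-time guarantees for either task in a regime where the posterior does not concentrate on one topology. The sampler starts from a distance-based estimate and updates one small subtree at a time. We do not prove that the usual rearrangement chains mix from an arbitrary starting tree.

\subsection{Related works}

\citet{erdos1999} observed that a uniform random tree has depth $O(\log\log n)$, so that polylogarithmically many sites recover it if its branch lengths are bounded above and below. Below the Kesten--Stigum threshold, $O(\log n)$ sites suffice for every topology with discretized lengths \citep{dmr2011steel}, and maximum likelihood attains this bound \citep{roch2017}. Without a lower bound on lengths, \citet{dmr2011} and \citet{gronau2012} recover a tree in which the short edges are contracted. Our initialization is a version of the algorithm of \citet{dmr2011}. These methods return one estimate and do not describe the posterior on the contracted part. For a known topology, \citet{clancy2025} proved local strong concavity of the two-state likelihood when all mutation probabilities are small and comparable. We prove a related curvature bound without that assumption, using the small depth and volume growth of a random tree.

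Sequential Monte Carlo methods for trees are known to be consistent as the number of particles grows \citep{bouchard2012,dinh2018}, and \citet{jiao2026} study the efficiency of proposals that move between trees. In sparse regression, \citet{kumar2025} sample a spike-and-slab posterior with no minimum signal condition. We borrow their use of an accurate estimator to localize a correctly specified posterior. Sampling one variable at a time from local conditional laws is a classical consequence of strong spatial mixing \citep{weitz2006}. The decay of correlations in strongly log-concave measures goes back to \citet{helffer1994}, and the exponential weights that we use go back to \citet{combes1973}. Our task is to establish such decay for a measure that is not log-concave and whose underlying graph is itself random.

\paragraph{Notation.} The letters $c,C$ denote positive constants that depend only on the substitution model and the branch length density, and they may change from line to line. Exponents written as $O(1)$ are universal. The notation $\widetilde O$ hides powers of $\log(nk/\varepsilon)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bar\ell=\min\{\ell,1\}$, and $\partial_e$ for the derivative in the length of edge $e$. A \emph{split} is the bipartition of the leaves obtained by deleting an edge.

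\section{Problem formulation}

Fix a finite alphabet $\Sigma$ with at least two letters and a rate matrix $Q$ with positive off-diagonal entries, reversible with respect to a distribution $\omega$. We scale time so that $-1$ is an eigenvalue of $Q$, and fix $\phi:\Sigma\to\mathbb R$ with $Q\phi=-\phi$ and $\E_\omega\phi^2=1$.

\paragraph{Latent tree model.} A \emph{phylogeny} $x=(T,\ell)$ consists of an unrooted binary tree $T$ with $n\ge4$ labeled leaves and a positive length $\ell_e$ for each edge. It defines the law
\begin{equation}\label{eq:model}
 P_x(\sigma)=\sum_{\tau}\prod_v\omega(\tau_v)\prod_{e=uv}A_{\ell_e}(\tau_u,\tau_v),
 \qquad A_\ell(i,j)=\frac{e^{\ell Q}(i,j)}{\omega(j)},
\end{equation}
on $\Sigma^n$. The sum is over assignments $\tau$ of letters to all vertices that agree with $\sigma$ on the leaves. If $d_x(a,b)$ is the total length of the path between leaves $a$ and $b$, then
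\begin{equation}\label{eq:corr}
 \E_{\sigma\sim P_x}\,\phi(\sigma_a)\phi(\sigma_b)=e^{-d_x(a,b)}.
\end{equation}

\begin{definition}[Prior families]\label{def:prior}
The topology is uniform, and the lengths are independent with a density $p$ of one of two types.
\begin{enumerate}
\item \emph{Bounded lengths.} The support of $p$ is $[0,g]$ and $\log p\in C^3([0,g])$. Examples are the uniform and truncated exponential densities.
\item \emph{Exponential lengths.} Here $p(\ell)=\lambda e^{-\lambda\ell}$, and we set $g=\infty$.
\end{enumerate}
\end{definition}

\paragraph{Posterior.} We draw $\xs=(\Ts,\ls)$ from the prior and observe $D=(\sigma^1,\dots,\sigma^k)$, drawn independently from $P_{\xs}$. Let $dx$ denote summation over topologies and integration over lengths, and set
\[
 \cL(x)=\prod_{i\le k}P_x(\sigma^i),\qquad
 e^{\Psi(x)}=\frac{\cL(x)\prod_ep(\ell_e)}{(2n-5)!!},\qquad
 Z=\int e^{\Psi(x)}dx.
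\]
The \emph{marginal likelihood} is $Z$, and the \emph{posterior} is $\Pi(dx)=Z^{-1}e^{\Psi(x)}dx$. The next fact, proved in Appendix~\ref{app:spread}, shows that no point estimate can stand in for $\Pi$ when $k=o(n)$.

\begin{proposition}[The posterior is diffuse]\label{prop:spread}
For every $k\ge1$, we have $\E\max_T\Pi(T)\le e^{-cn/k}$, where $\Pi(T)$ is the posterior mass of the topology $T$.
\end{proposition}

\paragraph{Goal.} Given $D$ and $0<\varepsilon<1$, we want to sample $\Pi$ and to estimate $Z$. We count real arithmetic operations, evaluations of elementary functions and of $p$ and its derivatives, and uniform and Gaussian draws at unit cost.

\section{A local posterior sampler}\label{sec:alg}

The sampler first finds the edges that the data determine. It then samples the remaining variables in sequence, each from a conditional law on a small subtree.

\paragraph{Parameters.} Let $L=\log(nk/\varepsilon)$ and $h=\lceil\log_2(48\log(n/\varepsilon))\rceil$. Define
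\[
 \Delta=\begin{cases}1+gh,&\text{for bounded lengths},\\
 1+\frac2\lambda\log(400\cdot2^hn/\varepsilon),&\text{for exponential lengths},\end{cases}
 \qquad K=\lceil C_0e^\Delta L\rceil.
\]
The constant $C_0$ depends only on $Q$ and $p$. It is chosen last, so none of the constants $c,C$ depends on it, and we may use $CL\le K$ freely. We assume
\begin{equation}\label{eq:k}
 k\ge K^{5000},
\end{equation}
and use the four increasing length scales
\[
 \lmin=e^{-2L},\qquad r=K^{10}/\sqrt k,\qquad \rho=K^{400}/\sqrt k,\qquad f=K^{-300}.
\]
The exponents are chosen for ease of verification.

\paragraph{The skeleton.} For $a\ne b$, let $\dhat(a,b)=-\log\bigl(k^{-1}\sum_i\phi(\sigma^i_a)\phi(\sigma^i_b)\bigr)$, with value $\infty$ if the average is not positive. Let $\dhat(a,a)=0$. Form the graph $\mathcal H$ that joins distinct leaves with $\dhat(a,b)\le2\Delta+r$. For each edge $ab$ of $\mathcal H$, do the following.
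\begin{enumerate}
\item Sort the leaves $z$ in $N(a)=\{z:\dhat(a,z)\le5\Delta\}$ by $\widehat t(z)=\frac12\bigl(\dhat(a,b)+\dhat(a,z)-\dhat(b,z)\bigr)$.
\item Each gap larger than $r/2$ between consecutive values divides $N(a)$ into two classes. In a copy of $\mathcal H$, delete the edges between the classes, and give each connected component the class of its members in $N(a)$. Record the resulting split, with the gap as its estimated length.
\end{enumerate}
The \emph{skeleton} is the tree formed by the recorded splits and the $n$ pendant edges. It may have vertices of degree greater than three. Let $\lh_e$ be any recorded length of $e$, and set $\lh_e=0$ if there is none.

\paragraph{Cells and the search region.} The vertices and edges of the skeleton are called \emph{cells}. Declaring each edge adjacent to its two endpoints defines a tree metric on cells, with balls $\BB(s,t)$. In a binary tree that refines the skeleton, an edge cell \emph{owns} itself, and a vertex of degree $j+3$ owns the $j$ edges that resolve it. The \emph{value} $x_s$ of a cell consists of its resolution, if it needs one, and the lengths of the edges that it owns.

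A skeleton edge is \emph{ordinary} if $f\le\lh_e\le g-f$. Every other edge of a refinement is \emph{exceptional}, and so is every cell that owns such an edge. Put $\lh_e=0$ for edges outside the skeleton, and let
\[
 I_e=[\ell_e^-,\ell_e^+]=\begin{cases}[\lh_e-\rho,\lh_e+\rho],&e\text{ ordinary},\\
 [\lh_e-r,\lh_e+r]\cap[\lmin,g],&e\text{ exceptional}.\end{cases}
\]
The region $\Omega$ consists of the phylogenies that refine the skeleton and have $\ell_e\in I_e$ for every $e$. It is a product over cells. Its \emph{core} $\core$ is the subset on which $|\ell_e-\lh_e|\le r$ for all ordinary edges as well. Write $\Pi_\Omega=\Pi(\cdot\mid\Omega)$, and fix any $\xh\in\core$ whose ordinary lengths equal $\lh_e$.

\paragraph{Local proposals.} Given a set $W$ of cells and $x\in\core$, the proposal $\mathsf q_{W,x}$ keeps $x_{W^c}$ and draws values on $W$ as follows.
\begin{itemize}
\item \emph{Topology.} Resolve each exceptional vertex uniformly at random.
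\item \emph{Exceptional lengths.} Draw each independently from the density on $I_e$ proportional to
\[
 E_e(t)=\frac1{t-\ell_e^-+k^{-2}}+\frac1{\ell_e^+-t+k^{-2}}+\sqrt{\frac kt}.
\]
\item \emph{Ordinary lengths.} Let $u$ be the vector of these lengths and $\widehat u=(\lh_e)$. With the values just drawn, evaluate $\nabla_u\Psi$ and $H=-\nabla_u^2\Psi$ at $u=\widehat u$. Draw $u\sim\mathcal N(\widehat u+H^{-1}\nabla_u\Psi,H^{-1})$.
\end{itemize}
The cost of correcting this proposal is measured by
\begin{equation}\label{eq:M}
 M(W)=K\prod_e\frac{K^{12}}{\sqrt{\min\{1,\ell_e^+\}}},
\end{equation}
where the product is over the exceptional edges owned by $W$. It does not depend on the resolutions.

\paragraph{The sweep.} List the cells that own an edge as $s_1,\dots,s_N$, in any order, so that $N<2n$. Define the windows $W_j=\BB(s_j,K^{60})\setminus\{s_1,\dots,s_{j-1}\}$. Start from $x=\xh$. For $j=1,\dots,N$, run $\lceil3LM(W_j)\rceil$ steps of the independence Metropolis chain with target $\Pi_\Omega(\cdot\mid x_{W_j^c})$ and proposal $\mathsf q_{W_j,x}$. Copy the final value of the single cell $s_j$ into $x$. The output $\widehat X$ is the last $x$.

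The algorithm returns an arbitrary phylogeny if a step is undefined, if $x$ leaves $\core$, or if the time bound in Theorem~\ref{thm:sampling} is exceeded.

\section{Main theorems}

Theorem~\ref{thm:sampling} concerns posterior sampling, and Theorem~\ref{thm:evidence} concerns the marginal likelihood. For a sufficiently large universal constant $C_\star$, define
\[
 \kappa=\begin{cases}(\log(n/\varepsilon))^{C_\star(1+g)},&\text{for bounded lengths},\\
 (n/\varepsilon)^{C_\star/\lambda}(\log(n/\varepsilon))^{C_\star},&\text{for exponential lengths}.\end{cases}
\]

\subsection{Posterior sampling guarantees}

\begin{theorem}[Posterior sampling]\label{thm:sampling}
Let $\xs$ be drawn from a prior in Definition~\ref{def:prior}, and let $D$ consist of $k$ independent sites from $P_{\xs}$. There is a constant $C_1$, depending only on $Q$ and $p$, such that the following holds. If $k\ge C_1\kappa$, then the sampler of Section~\ref{sec:alg} uses at most
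\[
 C_1\kappa(\log k)^{C_\star}\Bigl(n^2k+\frac{nk}\varepsilon\Bigr)
\]
operations, and its output satisfies
\[
 \E_D\,\TV\bigl(\mathrm{Law}(\widehat X\mid D),\Pi\bigr)\le\varepsilon.
\]
\end{theorem}

The comparison is with the full posterior, with no truncation or discretization. We make three comments.
\begin{itemize}
\item \textbf{Sequence length.} For bounded lengths, every $k$ above a polylogarithmic threshold is covered. This includes both the diffuse regime of Proposition~\ref{prop:spread} and the regime in which the topology is determined. The upper limit $g$ need not lie below the Kesten--Stigum threshold.
\item \textbf{Computational efficiency.} For bounded lengths and $\varepsilon\ge1/n$, the running time is $\widetilde O(n^2k)$. Up to logarithmic factors, a posterior sample costs no more than forming the distance matrix directly.
\item \textbf{Typical data.} By Markov's inequality, the total variation error is at most $\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$ over $D$.
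\end{itemize}

\begin{remark}[Block Gibbs sampling]\label{rem:gibbs}
Consider the block Gibbs sampler for $\Pi_\Omega$ that exactly resamples all of $W_1,\dots,W_N$ in turn. The proof of Theorem~\ref{thm:sampling} shows that one sweep of this chain, from any starting point in $\Omega$, meets the same error bound.
\end{remark}

\subsection{Marginal likelihood guarantees}

\begin{theorem}[Marginal likelihood]\label{thm:evidence}
Under the assumptions of Theorem~\ref{thm:sampling}, there is a randomized algorithm that uses at most $C_1\kappa(\log k)^{C_\star}n^3k/\varepsilon^3$ operations and returns $\widehat Z$ with
\[
 \E\min\bigl\{1,|\widehat Z/Z-1|\bigr\}\le\varepsilon.
\]
\end{theorem}

The error is multiplicative in $Z$, so $\log Z$ is determined up to a vanishing additive error as $\varepsilon\to0$.

\section{Proof outline}

The main tool is a \emph{spatial mixing inequality} for $\Pi_\Omega$, which we state in Section~\ref{sec:mixing}. We deduce the two theorems from it in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

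We first check \eqref{eq:k}. We have $e^\Delta\le C(\log(n/\varepsilon))^{2g}$ for bounded lengths and $e^\Delta\le C(n/\varepsilon)^{4/\lambda}$ for exponential lengths. Also $L\le2\log(n/\varepsilon)\log k$. For large $C_\star$, the quantity $K^{5000}$ is therefore at most a constant times $\sqrt\kappa(\log k)^{5000}$. Hence $k\ge C_1\kappa$ implies \eqref{eq:k} for large $C_1$. In the same way, any fixed power of $K$ is at most $C_1\kappa(\log k)^{C_\star}$.

We call a quantity \emph{negligible}, and denote it by $\zeta$, if its absolute value is at most $Ce^{CL-cK}$. Negligible quantities remain so when raised to a fixed positive power or multiplied by fixed powers of $n$, $k$, $K$, $1/\varepsilon$ or $1/\lmin$. The final choice of $C_0$ makes each of those that we encounter smaller than $e^{-10L}$.

\subsection{The spatial mixing inequality}\label{sec:mixing}

We work on an event on which the true tree has typical geometry and the data have typical statistics. Appendix~\ref{app:event} defines this event and proves the next lemma.

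\begin{lemma}[Localization]\label{lem:event}
There is an event $\cE$, determined by $(\xs,D)$, with $\PP(\cE^c)\le\varepsilon/4$. On $\cE$, the skeleton is computed in $K^{O(1)}n^2k$ operations, $\xs\in\core$, and $\sum_jM(W_j)\le K^2n/\varepsilon$.
\end{lemma}

The posterior is strongly log-concave in the ordinary lengths, whatever values the exceptional cells take.

\begin{proposition}[Restricted curvature]\label{prop:curv}
On $\cE$, the Hessian of $\Psi$ in the ordinary lengths satisfies $\nabla^2\Psi(x)\preceq-kK^{-16}I$ for every $x\in\Omega$. Moreover, $|\partial_e\Psi(x)|\le K^{10}kr/f$ for every $x\in\core$ and every ordinary edge $e$.
\end{proposition}

Exceptional cells are rare, so every cell is surrounded by a thick annulus without any of them. The curvature bound forces correlations to decay across this annulus, even when the topology changes on both sides. This gives the central estimate.

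\begin{proposition}[Spatial mixing]\label{prop:ssm}
Suppose $\cE$ holds. Let $s\in W\subseteq\BB(s,K^{60})$, and let $x,x'\in\Omega$ agree on $\BB(s,K^{60})\setminus W$. Then the marginal densities of the value of $s$ under $\Pi_\Omega(\cdot\mid x_{W^c})$ and $\Pi_\Omega(\cdot\mid x'_{W^c})$ have ratio in $[e^{-\zeta},e^\zeta]$.
\end{proposition}

Appendix~\ref{app:mixing} proves both propositions. It remains to sample inside a window, where exhaustive search is too expensive. The following bound is proved in Appendix~\ref{app:proposal}.

\begin{proposition}[Local domination]\label{prop:dom}
Suppose $\cE$ holds. If $W$ is contained in a ball of radius $K^{60}$ and $x\in\core$, then the density of $\Pi_\Omega(\cdot\mid x_{W^c})$ is everywhere at most $M(W)$ times that of $\mathsf q_{W,x}$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:sampling}}\label{sec:proof1}

Let $\delta(D)=\PP(\cE^c\mid D)$, and fix $D$ with $\delta(D)<1$. Then $(\xs,D)\in\cE$ for some $\xs$. The conclusions of Propositions~\ref{prop:curv}--\ref{prop:dom} and the two cost bounds of Lemma~\ref{lem:event} depend only on $D$, so they hold. Since $\Pi$ is the conditional law of $\xs$ given $D$, Lemma~\ref{lem:event} also gives
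\begin{equation}\label{eq:mass}
 \Pi(\core)\ge1-\delta(D).
\end{equation}

For each window, the pruning algorithm \citep{felsenstein1981} computes the partial likelihoods that enter $\BB(s_j,K^{60})$ in $O(nk)$ operations. This ball owns $K^{O(1)}$ edges by \eqref{eq:vol} below, so each Metropolis step then takes $K^{O(1)}k$ operations. The total is $K^{O(1)}(n^2k+nk/\varepsilon)$, and the time limit is not reached.

Generate $X\sim\Pi_\Omega$ in the order $s_1,\dots,s_N$, and couple it with the sweep. Suppose that the two agree on $s_1,\dots,s_{j-1}$ and that the current state $x$ lies in $\core$. The conditional law of $X_{s_j}$ is an average of the $s_j$-marginals of $\Pi_\Omega(\cdot\mid x'_{W_j^c})$, over points $x'$ that agree with $x$ on $s_1,\dots,s_{j-1}$. By Proposition~\ref{prop:ssm}, it is within total variation $\zeta$ of the $s_j$-marginal of the Metropolis target. By Proposition~\ref{prop:dom} and \eqref{eq:imh}, the Metropolis chain ends within $e^{-3L}$ of that target. Therefore
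\[
 \PP(\widehat X\ne X\mid D)\le\Pi_\Omega(\Omega\setminus\core)+2n(\zeta+e^{-3L})\le\delta(D)+\varepsilon/4.
\]
Since $\TV(\Pi_\Omega,\Pi)\le\delta(D)$ by \eqref{eq:mass}, the total error is at most $2\delta(D)+\varepsilon/4$. This bound is trivial when $\delta(D)=1$. Averaging it and using $\E\,\delta(D)\le\varepsilon/4$ proves the theorem.

For Remark~\ref{rem:gibbs}, note that $s_j$ is never updated after step $j$, and that Proposition~\ref{prop:ssm} allows any values in $\Omega$ outside the ball. The same coupling applies without reference to the core. \qed

\subsection{Proof of Theorem~\ref{thm:evidence}}\label{sec:proof2}

Again fix $D$ with $\delta(D)<1$. For a set $W$ of cells, let $\mathcal I(W)=\int e^{\Psi(x_W,\xh_{W^c})}dx_W$, where the integral is over the values allowed by $\Omega$. Factor the density of $\Pi_\Omega$ at $\xh$ by the chain rule, and apply Proposition~\ref{prop:ssm} to each factor. This gives
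\[
 Z\,\Pi(\Omega)=e^{\pm\zeta}\,e^{\Psi(\xh)}\prod_{j\le N}\frac{\mathcal I(W_j)}{\mathcal I(W_j\setminus\{s_j\})}.
\]
Under $\mathsf q_{W,\xh}$, the weight $\mathbf 1_\Omega e^\Psi/\mathsf q_{W,\xh}$ has mean $\mathcal I(W)$. By Proposition~\ref{prop:dom}, it is at most $M(W)\mathcal I(W)$. Estimate each of the two integrals in the $j$-th factor by averaging $\lceil KM(W_j)n^2/\varepsilon^2\rceil$ such weights. By the Chernoff bound, all the estimates have relative error at most $\varepsilon/(40n)$, except with negligible probability. Substituting them in the product defines $\widehat Z$, and \eqref{eq:mass} then gives $|\widehat Z/Z-1|\le\delta(D)+\varepsilon/4$. The cost is $K^{O(1)}n^3k/\varepsilon^3$ by Lemma~\ref{lem:event}, and we stop the algorithm at this limit on all other inputs. Averaging over $D$ completes the proof. \qed

\section{Discussion}

We have shown that the posterior of a correctly specified phylogenetic model can be sampled and normalized in polynomial time from short sequences. Several questions remain.
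\begin{itemize}
\item \emph{Shorter sequences.} The exponent in \eqref{eq:k} is very large, so the result is asymptotic. It would be interesting to reach $k=O(\log n)$, or polylogarithmic $k$ for exponential lengths.
\item \emph{Other priors.} The proof uses the small depth and polynomial volume growth of uniform trees. Birth--death and coalescent priors need other arguments, as does a fixed true tree that is not drawn from the prior.
\item \emph{Simpler moves.} Our updates change the topology together with nearby lengths. We do not know whether single nearest-neighbor interchanges and single length updates mix in polynomial time from $\xh$.
\end{itemize}

\appendix

\section{Preliminaries}

This appendix records the standard tools that we use and proves Proposition~\ref{prop:spread}.

\subsection{Technical background}

\paragraph{Uniformization.} Let $\Lambda=2\max_i|Q_{ii}|$ and $J=I+Q/\Lambda$. The matrix $J$ is stochastic with positive entries, and an edge of length $\ell$ applies a Poisson$(\Lambda\ell)$ number of steps of $J$. We use three consequences.

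First, changing one length by $t$, possibly to zero, changes the law of a site by at most $\Lambda t$ in total variation.

Second, $c\bar\ell\le A_\ell(i,j)\le C$. The first three derivatives of $A_\ell$ are bounded, so they are at most $CA_\ell/\bar\ell$ entrywise. Differentiating \eqref{eq:model} gives
\begin{equation}\label{eq:deriv}
 |\partial_{e_1}\cdots\partial_{e_j}\log P_x(\sigma)|\le\frac C{\bar\ell_{e_1}\cdots\bar\ell_{e_j}},\qquad 1\le j\le3.
\end{equation}
This holds on any finite tree and for any set of observed leaves.

Third, on a fixed topology, $\cL$ equals $e^{-k\Lambda\sum_e\ell_e}$ times a power series in $\ell$ with nonnegative coefficients. Jensen's inequality applied to this series gives
\begin{equation}\label{eq:tangent}
 \frac{\cL(T,\ell')}{\cL(T,\ell)}\ge\prod_e\Bigl(\frac{\ell_e'}{\ell_e}\Bigr)^{N_e}e^{-k\Lambda(\ell_e'-\ell_e)},
 \qquad N_e=\ell_e\partial_e\log\cL(T,\ell)+k\Lambda\ell_e.
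\end{equation}
Here $N_e$ is the mean exponent of $\ell_e$ when the terms of the series are used as weights. Thus $0\le N_e\le Ck(1+\ell_e)$, by \eqref{eq:deriv}.

\paragraph{Projective contraction.} The Hilbert distance between positive vectors $v,w$ is $\log\max_{i,j}(v_iw_j/v_jw_i)$. Positive diagonal matrices preserve it. By \citet{birkhoff1957}, a matrix with entries in $[\alpha,\beta]\subset(0,\infty)$ contracts it by the factor $(\beta-\alpha)/(\beta+\alpha)$. Such a matrix maps the nonzero nonnegative vectors into a set of diameter at most $2\log(\beta/\alpha)$.

\paragraph{Independence Metropolis chains.} Suppose the target density is at most $M$ times the proposal density. By \citet[Theorem~2.1]{mengersen1996}, the chain started anywhere in the support of the target satisfies
\begin{equation}\label{eq:imh}
 \TV(\text{law after $j$ steps},\text{target})\le(1-1/M)^j.
\end{equation}

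\paragraph{Synchronous coupling.} We need a weighted form of the usual contraction argument for Langevin diffusions.

\begin{lemma}[Weighted coupling]\label{lem:coupling}
Let $\Psi_1,\Psi_2$ be $C^2$ functions on a compact box, and let $\sW$ be a positive diagonal matrix. Suppose that, for all $u$ in the box and all $y$,
\[
 y^\top\sW\nabla^2\Psi_1(u)\sW^{-1}y\le-\|y\|^2,\qquad \|\sW(\nabla\Psi_1-\nabla\Psi_2)(u)\|\le\beta.
\]
Then the laws with densities proportional to $e^{\Psi_1}$ and $e^{\Psi_2}$ have a coupling $(U_1,U_2)$ with $\|\sW(U_1-U_2)\|\le\beta$ almost surely.
\end{lemma}

\begin{proof}
Run the diffusions $dU_i=\nabla\Psi_i(U_i)dt+\sqrt2\,dB$ with normal reflection at the boundary \citep{tanaka1979}, from the same point and with the same Brownian motion. Each converges in law to the corresponding density. The process $Y=\sW(U_1-U_2)$ has bounded variation. On a box, reflection acts on each coordinate separately and never increases the absolute difference in that coordinate. Integrating the Hessian bound along the segment from $U_2$ to $U_1$ therefore gives
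\[
 d\|Y\|^2\le(-2\|Y\|^2+2\beta\|Y\|)\,dt.
\]
Hence $\|Y\|\le\beta$ at all times. Any weak limit point of the joint laws is the required coupling.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spread}}\label{app:spread}

Call an internal edge \emph{silent} if it applies no step of $J$ at any site. Given $\Ts$, the $n-3$ internal edges are silent independently, each with probability $\theta=\int e^{-k\Lambda\ell}p(\ell)d\ell\ge c/k$. Let $S$ be the number of silent edges, and contract them. Given the contracted tree, $\Ts$ is uniform among its binary refinements and is independent of $D$. A vertex of degree $j+3$ has $(2j+1)!!\ge3^j$ resolutions. So any estimator equals $\Ts$ with probability at most $\E3^{-S}=(1-2\theta/3)^{n-3}$. For the estimator that maximizes $\Pi(T)$, this probability is $\E\max_T\Pi(T)$. \qed

\section{Localization of the posterior}\label{app:event}

This appendix defines $\cE$, proves Lemma~\ref{lem:event}, and records the geometry of the skeleton.

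\subsection{The good event}

Let $m=\lceil10L\rceil$, so that $m\le K/10$, and let $c_0$ be the median of $p$. Let $B^\star(v,t)$ be the set of edges of $\Ts$ whose endpoints are within graph distance $t$ of the vertex $v$. Set $\mathcal J=[0,2f]\cup[g-2f,g]$, omitting the second interval if $g=\infty$. Define $\chi(\ell)=K^{12}/\sqrt{\bar\ell}$ for $\ell\in\mathcal J$, and $\chi(\ell)=1$ otherwise.

A \emph{small tree} $y$ has at most $K^9$ edges, lengths in $[\lmin,\Delta+1]$, and distinct labels from $\{1,\dots,n\}$ on some of its leaves. Write $P_y(\sigma)$ for the probability that it assigns to the corresponding coordinates of $\sigma$. Let $\mathcal F$ be the class of all functions $\bar\ell_e\partial_e\log P_y$ and $\bar\ell_e\bar\ell_{e'}\partial_e\partial_{e'}\log P_y$, where $y$ is a small tree and $e,e'$ are edges of $y$.

\begin{definition}[Good event]
The event $\cE$ is the intersection of the following events.
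\begin{enumerate}[label=(E\arabic*)]
\item Every directed edge of $\Ts$ begins a path to a leaf with at most $h$ edges and length at most $\Delta$.
\item $|B^\star(v,t)|\le Kt^2$ for all $v$ and $t\ge1$.
\item Every length is at least $\lmin$, and every path with $m$ edges has an edge of length at least $c_0$.
\item Every $B^\star(v,2K^5)$ has at most $m$ edges of length at most $2K^{-12}$. Every $B^\star(v,K^{61})$ has at most $m$ edges with length in $\mathcal J$.
\item $\sum_v\prod_{e\in B^\star(v,K^{61})}\chi(\ls_e)\le Kn/(3\varepsilon)$.
\item $|\dhat(a,b)-d_{\xs}(a,b)|\le r/6$ whenever either distance is at most $8\Delta$.
\item $|k^{-1}\sum_iF(\sigma^i)-\E_{P_{\xs}}F|\le r$ for every $F\in\mathcal F$.
\end{enumerate}
\end{definition}

\subsection{Proof of Lemma~\ref{lem:event}}

In Steps~1--3 we show that each condition adds at most $\varepsilon/30$ to the failure probability.

\paragraph{Step 1: the random topology.} Root $\Ts$ at a leaf and order children at random. The tree below the root's neighbor is a Galton--Watson tree with zero or two children equally likely, conditioned to have $n-1$ leaves. The conditioning event has probability $\mathrm{Cat}_{n-2}2^{-(2n-3)}\ge1/(4n^2)$, where $\mathrm{Cat}_j$ is the Catalan number. Take a union bound over the first $2n$ vertices in breadth-first order. A property that the unconditioned tree has with probability $\delta$ is then held by some descendant subtree of $\Ts$ with probability at most $8n^3\delta$.

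The unconditioned tree has no leaf in generations $0,\dots,h-2$ with probability at most $2^{-2^{h-2}}\le\varepsilon/(800n^3)$. Suppose no descendant subtree has this property. Then a downward edge leads to a leaf within $h-1$ edges. An upward edge ends at the root or leads to a leaf within $h$ edges, through the sibling. This proves (E1) for bounded lengths. For exponential lengths, choose these paths as a function of $\Ts$. The length $S$ of each satisfies $\E e^{\lambda S/2}\le2^h$, and a union bound over fewer than $4n$ paths gives (E1).

Let $Y_j$ be the size of generation $j\ge1$ of the unconditioned tree. The offspring generating function maps $1+z$ to $1+z+z^2/2$, which decreases $1/z$ by at most $1/2$. Iterating $j$ times from $z=1/j$ gives $\E(1+1/j)^{Y_j}\le3$, so $\PP(Y_j>tj)\le3\cdot2^{-t}$. Take $t=CL$ and a union bound over $j\le2n$. Every vertex then has at most $CLj$ descendants in generation $j$. A ball of radius $t$ lies within $2t$ generations below a single vertex, which proves (E2).

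\paragraph{Step 2: the random lengths.} Condition on a topology satisfying (E2). Condition (E3) fails with probability at most $Cn\lmin+4n^22^{-m}$. The balls in (E4) have at most $4K^{11}$ and $K^{123}$ edges, and the corresponding sets of lengths have prior mass at most $CK^{-12}$ and $Cf$. Each count is thus binomial with mean at most one, and exceeds $m$ with probability at most $e^{2-m}$. A union bound gives (E4). Finally, $\E\chi(\ls_e)\le1+CK^{12}\sqrt f\le1+K^{-123}$. Each product in (E5) therefore has mean at most $3$, and Markov's inequality gives (E5).

\paragraph{Step 3: the data.} Condition on $\xs$. By \eqref{eq:corr} and Hoeffding's inequality, all empirical correlations are within $C\sqrt{L/k}$ of their means. For the pairs in (E6), taking logarithms gives an error of at most $Ce^{8\Delta}\sqrt{L/k}\le r/6$.

By \eqref{eq:deriv}, the functions in $\mathcal F$ are bounded by $C$ and are $(C/\lmin)$-Lipschitz in each length. Rounding the lengths to a grid of spacing $\lmin/k^2$ changes them by at most $1/k$. Counting shapes, labels, marked edges and grid points leaves at most $\exp(CK^9L)\le\exp(K^{10})$ functions. Hoeffding's inequality and a union bound give a uniform deviation of at most $CK^5/\sqrt k\le r$. This proves (E7), and hence $\PP(\cE^c)\le\varepsilon/4$.

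\paragraph{Step 4: correctness of the skeleton.} This step follows \citet{dmr2011}. Assume $\cE$ and write $d=d_{\xs}$. By (E6), the graph $\mathcal H$ contains all pairs with $d\le2\Delta$, and only pairs with $d\le2\Delta+2r$. By (E1), each edge $uv$ of $\Ts$ lies on a path of length at most $2\Delta$ between two leaves. For the same reason, a leaf nearest to $u$ and a leaf nearest to $v$ are within distance $2\Delta$. Following nearest leaves along the paths of $\Ts$ shows that $\mathcal H$ is connected.

Fix an edge $ab$ of $\mathcal H$. For $z\in N(a)$, let $t(z)$ be the distance from $a$ to the vertex where $z$ attaches to the path from $a$ to $b$. The three distances among $a,b,z$ are at most $8\Delta$, so $|\widehat t(z)-t(z)|\le r/4$. By (E1), every vertex of the path is the attachment point of some $z\in N(a)$. Consequently, a gap larger than $r/2$ divides $N(a)$ exactly as some edge $e$ of the path does, and the gap is within $r/2$ of $\ls_e$. Conversely, every edge of the path with $\ls_e>r$ produces such a gap.

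An edge of $\mathcal H$ that crosses the split of $e$ has both ends within distance $4\Delta+4r$ of $a$, and hence in $N(a)$. So the deleted edges are exactly those that cross the split. Every remaining component lies on one side of the split. It also contains an end of a deleted edge, because $\mathcal H$ is connected. The recorded split is therefore the split of $e$.

Thus $\Ts$ refines the skeleton, recorded lengths have error at most $r/2$, and unrecorded edges have length at most $r$. Together with (E3), this gives $\xs\in\core$. It also shows that
\begin{equation}\label{eq:intervals}
 r\le\ell_e^+\le\Delta+1,\qquad \ell_e^+-\ell_e^-\ge r/2,
\end{equation}
and that every exceptional edge of $\Ts$ has length in $\mathcal J$.

By (E2) and (E3), each $N(a)$ has $K^{O(1)}$ elements. Hence $\mathcal H$ has $K^{O(1)}n$ edges, and $K^{O(1)}n$ splits are recorded, each by one graph search. Assembling the tree takes time linear in the size of the leaf--split incidence matrix \citep{gusfield1991}. The total cost is $K^{O(1)}n^2k$.

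\paragraph{Step 5: volumes and window costs.} By (E4), a connected set of edges of length at most $r$ has at most $m$ elements. So every cell owns at most $m$ edges. Let $v$ be a vertex of $\Ts$ that is contracted into the cell $s$ or is an endpoint of it. The edges of $\Ts$ owned by $\BB(s,t)$ lie within graph distance $(m+1)(t+1)\le Kt$ of $v$. By (E2), for $t\ge1$,
\begin{equation}\label{eq:vol}
 \BB(s,t)\text{ contains at most }K^4t^2\text{ cells and owns at most }K^4t^2\text{ edges}.
\end{equation}
Assign to each $s_j$ an endpoint $v$ of an edge of $\Ts$ that it owns. Each vertex is used at most three times, and \eqref{eq:M} gives $M(W_j)\le K\prod_{e\in B^\star(v,K^{61})}\chi(\ls_e)$. The bound on $\sum_jM(W_j)$ now follows from (E5). \qed

\section{Spatial mixing}\label{app:mixing}

This appendix first shows that the log-likelihood has short-range interactions, and then proves Propositions~\ref{prop:curv} and~\ref{prop:ssm}. We assume $\cE$ throughout and set $R=K^2$. Distances are between cells unless stated otherwise. By \eqref{eq:vol}, a ball of radius $3R$ contains at most $K^9$ cells and owns at most $K^9$ edges.

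\subsection{Screening}

We allow a leaf to be unobserved, in which case its letter is summed out in \eqref{eq:model}. We regard the letter at a leaf, or its absence, as the value of that leaf cell. Then $G(x,\sigma)=\log P_x(\sigma)$ is a function of the values of all cells.

\begin{lemma}[Screening]\label{lem:screen}
The following hold for phylogenies in $\Omega$ and arbitrary leaf values.
\begin{enumerate}
\item Let $S,S'$ be sets of cells at distance at least $R$. The change in $G$ caused by changing the values on $S$ depends on the values on $S'$ only through a negligible term.
\item The derivatives $\partial_eG$ and $\partial_e\partial_{e'}G$ in skeleton edges change negligibly when we change the values of cells at distance at least $R$ from the differentiated edges.
\item If the skeleton edges $e,e'$ are at distance at least $R$, then $\partial_e\partial_{e'}G$ is negligible.
\end{enumerate}
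\end{lemma}

\begin{proof}
We prove item~1 on the larger set in which skeleton edges may exceed their upper limits $\ell_e^+$. By changing one cell at a time, it suffices to treat single cells $s,s'$, at the cost of a factor $O(n^2)$.

At least $R/2-1$ skeleton edges lie strictly between $s$ and $s'$. Apply (E3) to the path of $\Ts$ from the first of them to the last. It has at least $K$ edges of true length at least $c_0$. These are skeleton edges, and their lengths in $x$ are at least $c_0-2\rho\ge c_0/2$. Their matrices $A_\ell$ therefore have entries in $[c,C]$.

Summing \eqref{eq:model} along the corresponding path of $x$ gives $P_x(\sigma)=\alpha^\top\mathsf M\beta$. The nonnegative vector $\alpha$ does not depend on the value of $s'$, the nonnegative vector $\beta$ does not depend on the value of $s$, and $\mathsf M$ depends on neither. The matrix $\mathsf M$ is a product of the edge matrices on the path and of positive diagonal matrices, which account for $\omega$ and for the subtrees attached to the path. By projective contraction, its columns are within Hilbert distance $Ce^{-cK}$ of one another. Thus $\mathsf M(i,j)=v_iw_je^{\pm\zeta}$ for positive vectors $v,w$, and
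\[
 G=\log\langle\alpha,v\rangle+\log\langle w,\beta\rangle\pm\zeta.
\]
This proves item~1.

For item~2, let $\Gamma$ be the difference between the two values of $G$, viewed as a function of increments in $[0,1]$ to the differentiated lengths. By item~1, its oscillation is at most a negligible $\zeta>0$. By \eqref{eq:deriv}, its second and third derivatives are at most $C\lmin^{-3}$. Forward differences with step $\zeta^{1/3}$ then bound its first and second derivatives at zero by $C\lmin^{-3}\zeta^{1/3}$, which is negligible. Item~3 follows in the same way from the mixed forward difference of $G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curv}}

Fix $x\in\Omega$, and let $\mathsf I(x)=\E_{P_x}[\nabla G\nabla G^\top]$ be the Fisher information in the ordinary lengths.

\paragraph{Step 1: bound the Fisher information from below.} Let $e=uv$ be ordinary. If $u$ is internal in $x$, choose leaves $a,b$ in the two branches at $u$ that avoid $e$. If $u$ is a leaf, set $a=b=u$. Choose $a',b'$ at $v$ in the same way. In each branch we find the leaf by moving to a first skeleton edge and then following the skeleton edges of the path supplied by (E1). The resulting path in $x$ has at most $h$ skeleton edges and $hm$ other edges, so its length is at most $\Delta+2\rho h(m+1)\le\Delta+1$. All four leaves lie in $\BB(e,R)$.

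Define
\[
 \theta_{ab}(\sigma)=-e^{d_x(a,b)}\phi(\sigma_a)\phi(\sigma_b),\qquad
 \theta_e=\tfrac12(\theta_{aa'}+\theta_{bb'}-\theta_{ab}-\theta_{a'b'}).
\]
Then $|\theta_e|\le Ce^{3\Delta}\le K^3$. Differentiating \eqref{eq:corr} shows that $\E_{P_x}[\theta_{ab}\,\partial_{e'}G]$ is the indicator that $e'$ lies on the path from $a$ to $b$. The four paths cancel except on $e$, so
\begin{equation}\label{eq:dual}
 \E_{P_x}[\theta_e\,\partial_{e'}G]=\mathbf 1\{e=e'\}.
\end{equation}
Suppose $e,e'$ are at distance at least $3R$. Apply Lemma~\ref{lem:screen}(1) to their two sets of leaves, with all other leaves unobserved. The joint law of the two sets is within a factor $e^{\pm\zeta}$ of the product law, so $\theta_e$ and $\theta_{e'}$ have negligible covariance. Bounding row sums of the covariance matrix gives $\Var(\sum_ez_e\theta_e)\le2K^{15}\|z\|^2$ for every $z$. By \eqref{eq:dual}, the identity $\E_{P_x}\nabla G=0$, and Cauchy--Schwarz,
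\[
 \|z\|^4\le2K^{15}\|z\|^2\;z^\top\mathsf I(x)z.
\]
Hence $\mathsf I(x)\succeq\frac12K^{-15}I$.

\paragraph{Step 2: pass to the data.} Let $e,e'$ be ordinary edges at distance less than $R$. By Lemma~\ref{lem:screen}(2), making the leaves outside $\BB(e,2R)$ unobserved changes $\partial_eG$ and $\partial_e\partial_{e'}G$ negligibly. After this change, $G$ is the log-likelihood of the small tree formed by the edges that the ball owns. So the two derivatives, multiplied by $\bar\ell_e$ and $\bar\ell_e\bar\ell_{e'}$ respectively, belong to $\mathcal F$. By (E7), we can replace their empirical means by their means under $P_{\xs}$, with error $r$.

On this ball, we can pass from $x$ to $\xs$ by shrinking the edges outside the skeleton to zero, adjusting the skeleton edges, and growing the contracted edges of $\xs$. This changes at most $2K^9$ lengths, each by at most $2\rho$, or by at most $2r$ if $x\in\core$. The laws of the leaves in the ball under $P_x$ and $P_{\xs}$ are therefore within $CK^9\rho$ in total variation, or within $CK^9r$ if $x\in\core$.

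Under $P_x$, the means of $\nabla G$ and $\nabla^2G$ are $0$ and $-\mathsf I(x)$. Ordinary lengths are at least $f/2$. It follows that
\[
 |k^{-1}\partial_e\log\cL(x)|\le CK^9r/f\quad(x\in\core),\qquad
 |k^{-1}\partial_e\partial_{e'}\log\cL(x)+\mathsf I_{ee'}(x)|\le CK^9\rho/f^2\quad(x\in\Omega).
\]
For pairs at distance at least $R$, both terms in the second difference are negligible by Lemma~\ref{lem:screen}(3). Summing over rows gives
\[
 \|k^{-1}\nabla^2\log\cL(x)+\mathsf I(x)\|\le CK^{18}\rho/f^2+\zeta\le K^{-17},
\]
by \eqref{eq:k}. The prior adds at most $C$ to each entry of the gradient and of the diagonal of the Hessian. Together with Step~1, this proves both claims. \qed

\subsection{Proof of Proposition~\ref{prop:ssm}}

\paragraph{Step 1: find an annulus without exceptional cells.} Write $|s'|$ for the distance from $s$ to a cell $s'$, and set $R_1=K^{59}$. By (E4), the ball $\BB(s,K^{60})$ has at most $m$ exceptional cells. So for some $t\in\{0,R_1,\dots,mR_1\}$, the annulus $\{s':t<|s'|\le t+R_1\}$ has none. This annulus lies in the ball.

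Fix the common values of $x$ and $x'$ on $\BB(s,t+R_1)\setminus W$. Let $\sa$ denote the values on $W\cap\BB(s,t)$. Let $u$ denote the lengths of the edges of $W$ in the annulus, and let $\sfb$ denote the values on all cells beyond the annulus. The coordinates of $u$ are ordinary and range over a box. Define $Y(\sa,\sfb)=\int e^{\Psi(\sa,u,\sfb)}du$. We will prove that, for all $\sa,\sa',\sfb,\sfb'$,
\begin{equation}\label{eq:cross}
 \frac{Y(\sa',\sfb)}{Y(\sa,\sfb)}=e^{\pm\zeta}\,\frac{Y(\sa',\sfb')}{Y(\sa,\sfb')}.
\end{equation}
Integrating over $\sa'$ then shows that the conditional density of $\sa$ given $\sfb$ depends on $\sfb$ only through a factor $e^{\pm\zeta}$. Under each law in the proposition, the law of $\sa$ is a mixture of these conditional laws. Since $\sa$ includes the value of $s$, the proposition follows from \eqref{eq:cross}.

\paragraph{Step 2: construct the weights.} The Hessian can be large near an edge of small length, so we keep the weights constant there. Call a cell \emph{safe} if every skeleton edge within distance $R$ has true length greater than $2K^{-12}$. Every path of $K^4$ cells contains a safe cell. Indeed, the path and its $R$-neighborhood lie in a ball of radius $2K^4$. By (E4), this ball has at most $m$ edges of true length at most $2K^{-12}$. Each of them is within distance $R$ of at most $2R+1$ cells of the path, and $m(2R+1)<K^4$.

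Let $H=-\nabla_u^2\Psi$. By Lemma~\ref{lem:screen}(3), there is $c_1\in(0,1]$, depending only on $Q$ and $p$, such that $|H_{ee'}|\le Ce^{CL-2c_1K}$ whenever $e,e'$ are at distance at least $R$. Let $j(e)$ count the safe cells $s'$ on the path from $s$ to $e$ with $|s'|>t+R$. Define
\[
 w_e=\exp\bigl(-\min\{K^{-53}j(e),\,c_1K\}\bigr),\qquad \sW=\operatorname{diag}(w_e).
\]
If $|e|>t+R_1-R$, then $j(e)\ge K^{55}/2$. Therefore
\begin{equation}\label{eq:weights}
 w_e=1\ \text{ if }|e|\le t+R,\qquad w_e=e^{-c_1K}\ \text{ if }|e|>t+R_1-R.
\end{equation}

The entries of $\sW H\sW^{-1}-H$ are $H_{ee'}(w_e/w_{e'}-1)$. They are negligible for pairs at distance at least $R$, by the choice of $c_1$. For a closer pair, the entry vanishes unless a safe cell lies on the path from $e$ to $e'$. In that case both lengths are at least $K^{-12}$ throughout $\Omega$, so $|H_{ee'}|\le CkK^{24}$ by \eqref{eq:deriv}. Also $|w_e/w_{e'}-1|\le2RK^{-53}$. Every absolute row sum and column sum is thus at most
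\[
 K^9\cdot CkK^{24}\cdot2K^{-51}+\zeta\le kK^{-17}.
\]
By Proposition~\ref{prop:curv}, we obtain throughout $\Omega$ that
\begin{equation}\label{eq:monotone}
 y^\top\sW H\sW^{-1}y\ge(kK^{-16}-kK^{-17})\|y\|^2\ge\|y\|^2.
\end{equation}

\paragraph{Step 3: couple the two boundary conditions.} Set $\Psi_1=\Psi(\sa,\cdot,\sfb)$ and $\Psi_2=\Psi(\sa,\cdot,\sfb')$. By Lemma~\ref{lem:screen}(2), the derivative $\partial_e(\Psi_1-\Psi_2)$ is negligible when $|e|\le t+R_1-R$. For the other edges it is at most $Ck/f$, and $w_e$ is negligible by \eqref{eq:weights}. Hence $\|\sW(\nabla\Psi_1-\nabla\Psi_2)\|\le\zeta$. By \eqref{eq:monotone} and Lemma~\ref{lem:coupling}, the two laws of $u$ have a coupling $(U_1,U_2)$ with $\|\sW(U_1-U_2)\|\le\zeta$. In particular, $U_1$ and $U_2$ differ negligibly on every edge with $|e|\le t+R$.

Let $\Theta_{\sfb}(u)=\Psi(\sa',u,\sfb)-\Psi(\sa,u,\sfb)$. The two ratios in \eqref{eq:cross} equal $\E e^{\Theta_{\sfb}(U_1)}$ and $\E e^{\Theta_{\sfb'}(U_2)}$. By Lemma~\ref{lem:screen}(1), the difference $\Theta_{\sfb}-\Theta_{\sfb'}$ is uniformly negligible. The derivative $\partial_e\Theta_{\sfb}$ is at most $Ck/f$ when $|e|\le t+R$, and it is negligible otherwise by Lemma~\ref{lem:screen}(2). Since the sides of the box have length at most one, $|\Theta_{\sfb}(U_1)-\Theta_{\sfb'}(U_2)|\le\zeta$ almost surely. This proves \eqref{eq:cross}. \qed

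\section{Verification of the local proposals}\label{app:proposal}

This appendix proves Proposition~\ref{prop:dom}. Write the values on $W$ as $(y,u)$, where $y$ collects the exceptional cells and $u$ collects the ordinary lengths. By \eqref{eq:vol}, the vector $u$ has at most $K^{124}$ coordinates. We bound the conditional density of $u$ and the marginal density of $y$ separately.

\paragraph{Step 1: the ordinary lengths.} Fix $y$. The point $(y,\widehat u,x_{W^c})$ lies in $\core$. By Proposition~\ref{prop:curv}, the Gaussian proposal satisfies
\[
 \|H^{-1}\nabla_u\Psi\|\le K^{16}K^{62}K^{10}r/f\le\rho/2,\qquad
 \operatorname{tr}H^{-1}\le K^{140}/k\le\rho^2/8.
\]
By Markov's inequality, it gives mass at least $1/2$ to the box of allowed values of $u$. On that box, \eqref{eq:deriv} and \eqref{eq:k} show that $\Psi$ differs from its quadratic Taylor polynomial at $\widehat u$ by at most
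\[
 Ckf^{-3}(K^{124}\rho)^3=CK^{2472}/\sqrt k\le1.
\]
The Gaussian density is proportional to the exponential of this polynomial. Hence the target density of $u$ given $y$ is at most $2\exp(2)\le K$ times the Gaussian density.

\paragraph{Step 2: an envelope for one exceptional length.} Fix an exceptional edge $e$, a point $\ell\in I_e$, and $0\le N_e\le Ck(1+\ell)$. Let $\gamma(t)=t^{N_e}e^{-k\Lambda t}$. We claim that
\begin{equation}\label{eq:envelope}
 \frac{\gamma(\ell)}{\int_{I_e}\gamma(t)\,dt}\le CE_e(\ell).
\end{equation}
Suppose $t\ge\ell/2$ and $(N_e-k\Lambda\ell)(t-\ell)\ge0$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we get
\[
 \log\frac{\gamma(t)}{\gamma(\ell)}\ge k\Lambda\Bigl(\ell\log\frac t\ell-(t-\ell)\Bigr)\ge-k\Lambda\frac{(t-\ell)^2}\ell.
\]
So $\gamma\ge c\gamma(\ell)$ on a subinterval of $I_e$ of length $\min\{\sqrt{\ell/k},\ \ell_e^+-\ell,\ (\ell-\ell_e^-)/2\}$, lying on one side of $\ell$.

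There is also such a subinterval of length $k^{-2}$. If $\ell\le\ell_e^+-k^{-2}$, take it to the right of $\ell$ and use $(\log\gamma)'\ge-k\Lambda$. Otherwise take it to the left. By \eqref{eq:intervals}, it then lies in $I_e\cap[r/2,\infty)$, where $(\log\gamma)'\le2N_e/r\le k^2$. The left side of \eqref{eq:envelope} is therefore at most
\[
 C\min\Bigl\{k^2,\ \sqrt{\frac k\ell}+\frac1{\ell_e^+-\ell}+\frac1{\ell-\ell_e^-}\Bigr\}\le CE_e(\ell).
\]
Since $I_e$ has length at most $2r$, we also have
\begin{equation}\label{eq:envmass}
 \int_{I_e}E_e(t)\,dt\le C\Bigl(L+r\sqrt{k/\ell_e^+}\Bigr)\le\frac{CK^{10}}{\sqrt{\min\{1,\ell_e^+\}}}.
\end{equation}

\paragraph{Step 3: the exceptional cells.} Fix the resolutions in $y$, and let $\ell$ be its vector of lengths. Fix $u$. The prior density varies by a factor of at most two on each $I_e$. Integrating \eqref{eq:tangent} over the exceptional lengths $\ell'$ and applying \eqref{eq:envelope} gives
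\[
 e^{\Psi(\ell,u)}\le\prod_e\bigl(CE_e(\ell_e)\bigr)\int e^{\Psi(\ell',u)}d\ell'.
\]
The product does not depend on $u$. After integration over $u$, the integral on the right is at most the normalizing constant of the target, which also sums over the other resolutions. So the marginal target density of $y$ is at most $\prod_eCE_e(\ell_e)$.

A vertex that owns $j\le m$ edges has $(2j+1)!!\le K^j$ resolutions. By \eqref{eq:envmass}, the ratio of the target and proposal densities of $y$ is therefore at most $\prod_eK^{12}/\sqrt{\min\{1,\ell_e^+\}}$. Multiplying by the factor $K$ from Step~1 gives $M(W)$. \qed

\begin{thebibliography}{99}\small

\bibitem[Birkhoff(1957)]{birkhoff1957}
G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society}, 85, 1957.

\bibitem[Bouchard-C\^ot\'e et~al.(2012)]{bouchard2012}
A.~Bouchard-C\^ot\'e, S.~Sankararaman, and M.~I. Jordan. Phylogenetic inference via sequential Monte Carlo. \emph{Systematic Biology}, 61, 2012.

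\bibitem[Choi et~al.(2011)]{choi2011}
M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky. Learning latent tree graphical models. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Chor and Tuller(2006)]{chor2006}
B.~Chor and T.~Tuller. Finding a maximum likelihood tree is hard. \emph{Journal of the ACM}, 53, 2006.

\bibitem[Clancy et~al.(2025)]{clancy2025}
D.~Clancy, H.~Lyu, and S.~Roch. Sample complexity of branch-length estimation by maximum likelihood. In \emph{International Conference on Machine Learning}, 2025.

\bibitem[Combes and Thomas(1973)]{combes1973}
J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics}, 34, 1973.

\bibitem[Daskalakis et~al.(2011a)]{dmr2011steel}
C.~Daskalakis, E.~Mossel, and S.~Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. \emph{Probability Theory and Related Fields}, 149, 2011.

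\bibitem[Daskalakis et~al.(2011b)]{dmr2011}
C.~Daskalakis, E.~Mossel, and S.~Roch. Phylogenies without branch bounds: contracting the short, pruning the deep. \emph{SIAM Journal on Discrete Mathematics}, 25, 2011.

\bibitem[Dinh et~al.(2018)]{dinh2018}
V.~Dinh, A.~E. Darling, and F.~A. Matsen. Online Bayesian phylogenetic inference: theoretical foundations via sequential Monte Carlo. \emph{Systematic Biology}, 67, 2018.

\bibitem[Erd\H{o}s et~al.(1999)]{erdos1999}
P.~L. Erd\H{o}s, M.~A. Steel, L.~A. Sz\'ekely, and T.~J. Warnow. A few logs suffice to build (almost) all trees (I). \emph{Random Structures \& Algorithms}, 14, 1999.

\bibitem[Felsenstein(1981)]{felsenstein1981}
J.~Felsenstein. Evolutionary trees from DNA sequences: a maximum likelihood approach. \emph{Journal of Molecular Evolution}, 17, 1981.

\bibitem[Gronau et~al.(2012)]{gronau2012}
I.~Gronau, S.~Moran, and S.~Snir. Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. \emph{Random Structures \& Algorithms}, 40, 2012.

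\bibitem[Gusfield(1991)]{gusfield1991}
D.~Gusfield. Efficient algorithms for inferring evolutionary trees. \emph{Networks}, 21, 1991.

\bibitem[Helffer and Sj\"ostrand(1994)]{helffer1994}
B.~Helffer and J.~Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{Journal of Statistical Physics}, 74, 1994.

\bibitem[Huelsenbeck and Ronquist(2001)]{huelsenbeck2001}
J.~P. Huelsenbeck and F.~Ronquist. MRBAYES: Bayesian inference of phylogenetic trees. \emph{Bioinformatics}, 17, 2001.

\bibitem[Jiao et~al.(2026)]{jiao2026}
X.~Jiao, T.~Flouris, and Z.~Yang. Mixing efficiency of trans-model Markov chain Monte Carlo algorithms with applications in Bayesian phylogenetics. arXiv:2607.07188, 2026.

\bibitem[Kumar et~al.(2025)]{kumar2025}
S.~Kumar, P.~Sarkar, K.~Tian, and Y.~Zhu. Spike-and-slab posterior sampling in high dimensions. In \emph{Conference on Learning Theory}, 2025.

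\bibitem[Mengersen and Tweedie(1996)]{mengersen1996}
K.~L. Mengersen and R.~L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Annals of Statistics}, 24, 1996.

\bibitem[Mossel and Vigoda(2005)]{mossel2005}
E.~Mossel and E.~Vigoda. Phylogenetic MCMC algorithms are misleading on mixtures of trees. \emph{Science}, 309, 2005.

\bibitem[Mossel and Vigoda(2006)]{mossel2006}
E.~Mossel and E.~Vigoda. Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. \emph{Annals of Applied Probability}, 16, 2006.

\bibitem[Rannala and Yang(1996)]{rannala1996}
B.~Rannala and Z.~Yang. Probability distribution of molecular evolutionary trees: a new method of phylogenetic inference. \emph{Journal of Molecular Evolution}, 43, 1996.

\bibitem[Roch(2006)]{roch2006}
S.~Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. \emph{IEEE/ACM Transactions on Computational Biology and Bioinformatics}, 3, 2006.

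\bibitem[Roch and Sly(2017)]{roch2017}
S.~Roch and A.~Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. \emph{Probability Theory and Related Fields}, 169, 2017.

\bibitem[\v{S}tefankovi\v{c} and Vigoda(2011)]{stefankovic2011}
D.~\v{S}tefankovi\v{c} and E.~Vigoda. Fast convergence of Markov chain Monte Carlo algorithms for phylogenetic reconstruction with homogeneous data on closely related species. \emph{SIAM Journal on Discrete Mathematics}, 25, 2011.

\bibitem[Tanaka(1979)]{tanaka1979}
H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Mathematical Journal}, 9, 1979.

\bibitem[Weitz(2006)]{weitz2006}
D.~Weitz. Counting independent sets up to the tree threshold. In \emph{ACM Symposium on Theory of Computing}, 2006.

\bibitem[Xie et~al.(2011)]{xie2011}
W.~Xie, P.~O. Lewis, Y.~Fan, L.~Kuo, and M.-H. Chen. Improving marginal likelihood estimation for Bayesian phylogenetic model selection. \emph{Systematic Biology}, 60, 2011.

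\end{thebibliography}
\end{document}
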